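\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{{\cal Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ol}{\overline}
\newcommand{\Proof}{\noindent{\bf Proof.} }
\newcommand{\Qed}{\hfill$\square$\medskip}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\range}{range}

\title{The Augmented Lagrangian Method for Tensor Nuclear Norm Composite
Optimization: Where the $1/c$ Rate Ends}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Zhang and Wu proved that the augmented Lagrangian method for composite
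problems with the matrix nuclear norm converges locally with ratio $O(1/c)$,
where $c$ is the penalty parameter. We determine how far this extends to the
nuclear norm of real tensors. We retain constraint nondegeneracy and the
uniform positive definiteness of the generalized Hessians of the augmented
Lagrangian. These assumptions guarantee the ratio $O(1/c)$ if and only if the
tensors are matrices or have format $2\times2\times2$. For symmetric tensors
they do so if and only if the order or the dimension is two. In every other
case there is a strongly convex problem, also satisfying strict
complementarity, on which the method converges sublinearly for every fixed $c$
from suitable initial multipliers arbitrarily near the solution. In format
$2\times n\times n$, $n\ge3$, the multiplier error after $k$ steps can be
$\Omega(k^{-1/(2^{\lfloor n/3\rfloor+1}-2)})$, and under the two assumptions it
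is locally $O(k^{-1/(2^{\lfloor n/2\rfloor+1}-2)})$ for large $c$. We also show
that the proximal mapping is not strongly semismooth for any order above two.

\vskip 12pt\noindent{\bf Key words}: Composite optimization, tensor nuclear
norm, augmented Lagrangian method, lower bounds, quadratic growth,
semismoothness.
\end{abstract}

\section{Introduction}

The nuclear norm of a tensor is a convex surrogate for its rank. It is used in
tensor completion \cite{YZ16}, and its geometry and minimization are studied
in \cite{FL18,GJL25,CZJ26}. On $\Z=\R^{n_1\times\cdots\times n_d}$, where
$d\ge2$ and all $n_i\ge2$, the spectral and nuclear norms are
\[
\|Y\|_\sigma=\max_{\|u_i\|=1}\ip{Y}{u_1\otimes\cdots\otimes u_d},\qquad
\|X\|_*=\max_{Y\in B}\ip XY,\qquad B=\{Y\in\Z:\|Y\|_\sigma\le1\}.
\]
The same formulas define both norms on the space $\Z=\Sym^d(\R^n)$ of symmetric
tensors. (The norm of the same name in \cite{GK23} is a different one, built
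from matrix nuclear norms.) With $\theta=\|\cdot\|_*$, we consider the problem
\[
\text{(SDTOP)}\qquad\min\ f(x)+\theta(F(x))\quad{\rm s.t.}\quad h(x)=0,\ \
g(x)\in{\cal S}^p_+ .
\]
Here $f,F,h,g$ are twice continuously differentiable on a Euclidean space, with
values in $\R$, $\Z$, a Euclidean space ${\cal H}$ and the symmetric matrices
${\cal S}^p$. The constraints may be absent.

Put $G=(F,h,-g)$, ${\cal C}=B\times{\cal H}\times{\cal S}^p_+$ and
$L(x,y)=f(x)+\ip y{G(x)}$ for $y=(Y,\mu,\Gamma)$. The usual augmented
Lagrangian can be written as
\[
L_c(x,y)=\max_{y'\in{\cal C}}\Big\{L(x,y')-\frac1{2c}\|y'-y\|^2\Big\}.
\]
With a fixed parameter $c>0$, the augmented Lagrangian method takes a local
minimizer $x^k$ of $L_c(\cdot,y^k)$ and sets
\begin{equation}\label{alm}
y^{k+1}=\Pi_{\cal C}(y^k+cG(x^k)),
\end{equation}
where $\Pi$ denotes the metric projection.

The method is due to Hestenes \cite{H69} and Powell \cite{P69}. For nonlinear
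programming, local linear convergence with ratio $O(1/c)$ is classical
\cite{B82}. Sun, Sun and Zhang \cite{SSZ08} proved it for nonlinear
semidefinite programming under constraint nondegeneracy and the strong second
order sufficient condition. Zhang, Zhang and Wu \cite{ZZW17} proved it for
(SDTOP) with $\Z=\Sym^2(\R^n)$. They first derive a rate for general composite
terms from two assumptions, B1 and B2, and then verify these for the matrix
nuclear norm. They suggest treating other problems in the same way.

Later work relaxed the hypotheses for $C^2$-cone reducible constraints
\cite{KS19}, for semidefinite programs \cite{WD21} and for $C^2$-decomposable
composite terms \cite{HS23}. Another line derives linear convergence from
quadratic growth of the dual problem \cite{CST19,R23}. For the matrix nuclear
norm the underlying growth property is known \cite{ZS17,CDZ17}. To our
knowledge it has been neither proved nor disproved for tensors of higher order.
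The familiar failures of Lipschitz error bounds and linear rates for matrices
\cite{S00,ZS17,OSW24} come from a degenerate position of the problem data,
which constraint nondegeneracy excludes.

Our objective is to decide, for every tensor format, whether the theorem of
\cite{ZZW17} survives. The framework of that paper applies, because $\Pi_B$ is
Lipschitz and semialgebraic, hence semismooth \cite{BDL09}. Its strong second
order condition is written in terms of matrix eigenvalues, so we use its
consequence B1 \cite[Proposition 4.1]{ZZW17}, which makes sense in all formats.
We prove that nondegeneracy and B1 guarantee the ratio $O(1/c)$ exactly for
matrices, $2\times2\times2$ tensors and symmetric tensors on $\R^2$. For
$2\times n\times n$ tensors, the best rate that they guarantee is $k^{-\alpha}$
with $\alpha=2^{-\Theta(n)}$. In the counterexamples $\nabla^2f=I$, $F$ is
affine and strict complementarity holds, so strengthening the second order
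condition cannot help. The degeneracy lies in the norm itself, and it occurs
even at points where the norm is differentiable.

Section 2 shows that the worst rate under the two assumptions is determined by
one exponent attached to the norm. Section 3 estimates this exponent for tensor
nuclear norms and examines the proximal mapping. Section 4 states the resulting
theorems for (SDTOP), and Section 5 concludes.

\section{General discussions on upper and lower rates}

In this section $\theta$ is any norm on a Euclidean space $\Z$ whose dual unit
ball $B$ is semialgebraic. We use standard facts about semialgebraic sets from
\cite{BCR98}. The letters $C$ and $\kappa$ denote positive constants that may
change from line to line. For $X\in\Z$ and $Y\in B$, let
\[
\gap_X(Y)=\theta(X)-\ip XY,\qquad\rho_X(Y)=\dist(Y,\aff\partial\theta(X)).
\]
The zero set of $\gap_X$ in $B$ is $\partial\theta(X)$. Let ${\cal N}_X$ be the
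subspace parallel to $\aff\partial\theta(X)$; it is orthogonal to $X$. The
\emph{exponent} $r(X)$ is the least $r\ge2$ such that, for some $C$,
\begin{equation}\label{growth}
\rho_X(Y)^r\le C\gap_X(Y)\qquad\forall\,Y\in B.
\end{equation}
It exists and is rational. Indeed, $r(0)=2$. For $X\ne0$ the function
$t\mapsto\min\{\gap_X(Y):Y\in B,\ \rho_X(Y)=t\}$ is positive and semialgebraic
for small $t>0$. It is therefore asymptotic to $\kappa t^s$ with $s$ rational,
and $r(X)=\max\{2,s\}$. In particular, if $r(X)>2$, then for small $t>0$ there
are points
\begin{equation}\label{attained}
Y_t\in B\quad\text{with}\quad\rho_X(Y_t)=t,\qquad\gap_X(Y_t)=O(t^{r(X)}).
\end{equation}

Let $(\ol x,\ol y)$, with $\ol y=(\ol Y,\ol\mu,\ol\Gamma)$, be a KKT point. This
means that $\nabla_xL(\ol x,\ol y)=0$ and that $G(\ol x)$ lies in the normal
cone $N_{\cal C}(\ol y)$. Let
${\cal T}^{\rm lin}(X)=\{H:\theta'(X;H)=-\theta'(X;-H)\}={\cal N}_X^\perp$. The
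following are Assumptions (sdnop-A1) and B1 of \cite{ZZW17}.

\medskip\noindent{\bf Assumption A1} (constraint nondegeneracy).
\[
\range G'(\ol x)+{\cal T}^{\rm lin}(F(\ol x))\times\{0\}\times
{\rm lin}\,{\cal T}_{{\cal S}^p_+}(g(\ol x))=\Z\times{\cal H}\times{\cal S}^p .
\]
Equivalently, $G'(\ol x)^*$ is injective on
${\cal N}={\cal N}_{F(\ol x)}\times{\cal H}\times\{\Gamma\in{\cal S}^p:\Gamma g(\ol x)=0\}$.

\medskip\noindent{\bf Assumption B1}. The multiplier $\ol y$ is unique, and there
are $c_0,\eta>0$ such that
\[
\nabla^2_{xx}L(\ol x,\ol y)+c\,G'(\ol x)^*WG'(\ol x)\succeq\eta I\qquad
\forall\,c\ge c_0,\ \ W\in\partial_B\Pi_{\cal C}(\ol y+cG(\ol x)).
\]

Under B1, the outer semicontinuity of $\partial_B\Pi_{\cal C}$ shows that, for
each $c\ge c_0$, the function $L_c$ is strongly convex in $x$ with modulus
$\eta/2$ on a neighborhood of $(\ol x,\ol y)$. For $y$ near $\ol y$ it thus has a
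unique minimizer $x_c(y)$ near $\ol x$, which depends continuously on $y$
\cite[Proposition 2.1]{ZZW17}. In (\ref{alm}) we take $x^k=x_c(y^k)$.

The upper estimate combines the local saddle function argument of \cite{R23}
with the usual passage from H\"older growth to a rate \cite{LM12,BNPS17}.

\begin{theorem}\label{upper}
Suppose that A1 and B1 hold, and let $r\ge r(F(\ol x))$. There is $\varrho>0$
such that, for each $c\ge2c_0$ and all $y^0$ in a neighborhood of $\ol y$
$($depending on $c)$, the method is well defined and
\begin{align}
\|x^k-\ol x\|+\|y^{k+1}-\ol y\|&\le\varrho\,\|y^k-\ol y\|/c
&&\text{if }r=2,\label{lin}\\
\|y^k-\ol y\|&\le\varrho\,(ck)^{-1/(r-2)}\quad(k\ge1)&&\text{if }r>2.\label{sub}
\end{align}
\end{theorem}

\Proof Fix a bounded convex product neighborhood of $(\ol x,\ol y)$ on which
$L_{c_0}$ is strongly convex in $x$ as above. The constants below depend on this
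neighborhood but not on $c$. Put
\[
x=x_c(y),\quad y^+=\Pi_{\cal C}(y+cG(x)),\quad u=(y^+-y)/c,\quad
\widehat y=y^+-c_0u,
\]
and $e=\|y-\ol y\|$, $e_+=\|y^+-\ol y\|$. For small $e$, both $(x,y^+)$ and
$(x,\widehat y)$ lie in the fixed neighborhood. We have
\begin{equation}\label{step}
\nabla_xL(x,y^+)=0,\qquad G(x)-u\in N_{\cal C}(y^+).
\end{equation}
Hence $\Pi_{\cal C}(\widehat y+c_0G(x))=y^+$, so that
$\nabla_xL_{c_0}(x,\widehat y)=0$ and $\nabla_yL_{c_0}(x,\widehat y)=u$. Both
gradients vanish at $(\ol x,\ol y)$. Since $L_{c_0}$ is strongly convex in $x$
and concave in $y$, it follows that
\begin{equation}\label{q}
\tfrac\eta2\|x-\ol x\|^2\le q:=-\ip u{\widehat y-\ol y}
=-\ip u{y^+-\ol y}+c_0\|u\|^2 .
\end{equation}

The first relation in (\ref{step}) gives
$\|G'(\ol x)^*(y^+-\ol y)\|\le C\|x-\ol x\|$. The second relation and Taylor's
formula then give
\begin{align*}
\gap_{F(\ol x)}(Y^+)+\ip{g(\ol x)}{\Gamma^+}&=\ip{G(\ol x)}{\ol y-y^+}
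\le\ip{G(x)-G(\ol x)-u}{y^+-\ol y}\\
&\le C\|x-\ol x\|^2+q\le Cq .
\end{align*}
Now use (\ref{growth}) and the inequality
$\|\Gamma^+g(\ol x)\|^2\le C\ip{g(\ol x)}{\Gamma^+}$, valid for bounded
$\Gamma^+\succeq0$. They yield $\dist(y^+-\ol y,{\cal N})^r\le Cq$. By A1,
\[
e_+\le C\big(\|G'(\ol x)^*(y^+-\ol y)\|+\dist(y^+-\ol y,{\cal N})\big).
\]
Together with an expansion of $e^2=\|y^+-\ol y-cu\|^2$, this shows that
\begin{equation}\label{descent}
e_+^r\le Cq,\qquad e^2-e_+^2=2cq+c(c-2c_0)\|u\|^2\ge2cq .
\end{equation}
In particular $e_+\le e$, so the iteration can be continued.

If $r=2$, then $e_+^2\le C(\|u\|e_++\|u\|^2)$, whence $e_+\le C\|u\|$. By
(\ref{q}), also $\|x-\ol x\|\le C\|u\|$. Since $\|u\|\le2e/c$, we obtain
(\ref{lin}).

If $r>2$, then $e^2\ge e_+^2(1+s)$ with $s=\kappa ce_+^{r-2}$, and $s\le1$ for
small $e$. Unless $e_+=0$, this gives
\[
e_+^{2-r}-e^{2-r}\ge e_+^{2-r}\big(1-(1+s)^{1-r/2}\big)\ge(1-2^{1-r/2})\kappa c.
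\]
Summing over the iterations proves (\ref{sub}). \Qed

For the converse we need a lower estimate for the proximal point method.

\begin{lemma}\label{slow}
Let $\varphi:\Z\to[0,\infty]$ be closed, convex and semialgebraic, with
$\varphi(0)=0$, and let $r>2$ be rational. Suppose that
$\varphi(z_j)=O(\|z_j\|^r)$ for some sequence $0\ne z_j\to0$. Then there is
$\kappa>0$ with the following property. For every $c>0$ there are points
$v^0\in{\rm dom}\,\varphi$ arbitrarily near $0$ for which the sequence
$v^{k+1}=(I+c\,\partial\varphi)^{-1}v^k$ satisfies
$\|v^k\|\ge\kappa(ck)^{-1/(r-2)}$ for all large $k$.
\end{lemma}

\Proof The norms $\|v^k\|$ do not increase, and by the basic inequality of the
proximal point method \cite{G91},
\begin{equation}\label{guler}
\|v^k-z\|^2+2ck\,(\varphi(v^k)-\varphi(z))\le\|v^0-z\|^2\qquad
\forall\,z\in{\rm dom}\,\varphi .
\end{equation}
Let ${\cal D}$ be the set of limits of $z_j/\|z_j\|$ over all sequences as in the
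hypothesis. Choose finitely many $w_i\in{\cal D}$ such that each point of
${\cal D}$ is within $1/12$ of one of them. For some $\Lambda>0$, every
$(0,w_i)$ is in the closure of the semialgebraic set
$\{(\|z\|,z/\|z\|):z\ne0,\ \varphi(z)\le\Lambda\|z\|^r\}$. By curve selection,
there are points $z_i(t)$, defined for all small $t>0$, with
$\|z_i(t)\|=t$, $\varphi(z_i(t))\le\Lambda t^r$ and $z_i(t)/t\to w_i$.

Call $v\ne0$ \emph{slow} if $\varphi(v)\le2^{r+1}\Lambda\|v\|^r$. There are slow
points arbitrarily near $0$. By the definition of ${\cal D}$, every sufficiently
small slow point has $\dist(v/\|v\|,{\cal D})\le1/12$. So if $v^0$ is slow and
$t=\|v^0\|$ is small, some $z=z_i(t)$ satisfies $\|v^0-z\|\le t/4$. For small $t$
there is also an integer $k$ with
\[
t^{2-r}/(32\Lambda)\le ck\le t^{2-r}/(16\Lambda).
\]
Then (\ref{guler}) gives $\|v^k-z\|^2\le t^2/16+t^2/8$ and
$\varphi(v^k)\le2\Lambda t^r$. Hence $t/2\le\|v^k\|\le t$, and $v^k$ is again
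slow.

Repeating this argument gives times $0=k_0<k_1<\cdots$ such that the numbers
$t_j=\|v^{k_j}\|$ satisfy $t_{j+1}\ge t_j/2$ and
$c(k_{j+1}-k_j)\ge t_j^{2-r}/(32\Lambda)$. If $j\ge1$ and $k_j\le k\le k_{j+1}$,
then $\|v^k\|\ge t_{j-1}/4\ge\frac14(32\Lambda ck)^{-1/(r-2)}$. \Qed

Let $X\in\Z$, let $\ol Y\in\ri\partial\theta(X)$, and let
${\cal L}\supseteq{\cal N}_X$ be a subspace. All our counterexamples have the
form
\begin{equation}\label{test}
\min_{x\in{\cal L}}\ \tfrac12\|x\|^2-\ip{\ol Y}x+\theta(X+x).
\end{equation}
This is a strongly convex denoising problem on an affine subspace. Its only KKT
point is $(0,\ol Y)$. Assumption A1 holds because ${\cal L}\supseteq{\cal N}_X$,
and B1 holds with $\eta=1$ and any $c_0>0$ because $W\succeq0$. The choice of
$\ol Y$ in the relative interior is strict complementarity.

For (\ref{test}), the relations (\ref{step}) read
$x^k=-\Pi_{\cal L}(Y^{k+1}-\ol Y)$ and
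$X+x^k-(Y^{k+1}-Y^k)/c\in N_B(Y^{k+1})$. As in \cite{R76}, they say that
$Y^k-\ol Y$ is the proximal sequence of
\begin{equation}\label{phi}
\varphi(V)=\gap_X(\ol Y+V)+\tfrac12\|\Pi_{\cal L}V\|^2\ \text{ if }\ol Y+V\in B,
\qquad\varphi(V)=\infty\ \text{ otherwise}.
\end{equation}

\begin{theorem}\label{lower}
Suppose that $r=r(X)>2$, and take ${\cal L}={\cal N}_X+\R X$ in
$(\ref{test})$. There is $\kappa>0$ such that, for every $c>0$, there are
$Y^0\in B$ arbitrarily near $\ol Y$ for which
\[
\|Y^k-\ol Y\|\ge\kappa(ck)^{-1/(r-2)},\qquad\|x^k\|\ge\kappa(ck)^{-r/(r-2)}
\qquad\text{for all large }k.
\]
\end{theorem}

\Proof Take $Y_t$ from (\ref{attained}) and write $Y_t-\ol Y=U_t+V_t$ with
$U_t\in{\cal N}_X$ and $V_t\perp{\cal N}_X$. Then $\|V_t\|=t$. Since the $U_t$ are
bounded, there is a fixed $\alpha\in(0,1)$ with
$\ol Y-\alpha U_t/(1-\alpha)\in\partial\theta(X)$ for all $t$. Hence
\[
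\ol Y+\alpha V_t=\alpha Y_t+(1-\alpha)\big(\ol Y-\alpha U_t/(1-\alpha)\big)\in B,
\]
and the gap of this point is $\alpha\gap_X(Y_t)$. Moreover
$\|\Pi_{\cal L}V_t\|=\gap_X(Y_t)/\|X\|$. Thus $\varphi(\alpha V_t)=O(t^r)$, and
Lemma \ref{slow} gives the first estimate.

Next, $\|x^k\|$ is at least $\|\Pi_{{\cal N}_X}(Y^{k+1}-\ol Y)\|$ and at least
$\gap_X(Y^{k+1})/\|X\|$. By (\ref{growth}),
$\|Y^{k+1}-\ol Y\|^r\le C\|x^k\|$, which gives the second estimate. \Qed

\section{Variational analysis for the tensor nuclear norm}

From now on $\theta=\|\cdot\|_*$. By the bipolar theorem, each $X\ne0$ has a
\emph{nuclear decomposition} $X=\sum_i\lambda_iT_i$, where $\lambda_i>0$,
$\sum_i\lambda_i=\theta(X)$ and the $T_i$ are unit rank one tensors. In the
symmetric case one can take $T_i=\pm u_i^{\otimes d}$, because Banach's theorem
\cite{Ba38} states that
$\|Y\|_\sigma=\max_{\|u\|=1}|\ip Y{u^{\otimes d}}|$ for symmetric $Y$. When $X$
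and $Y$ are understood we write $\gamma=\gap_X(Y)$.

Lower bounds for the exponent pass from small spaces to large ones.

\begin{lemma}\label{hered}
Let $\Z',\Z$ be two spaces with dual balls $B',B$. Let $\iota:\Z'\to\Z$ and
$\varpi:\Z\to\Z'$ be linear, with $\varpi\iota=I$, $\iota B'\subseteq B$ and
$\varpi B\subseteq B'$. Then $r(\varpi^*X)\ge r(X)$ for all $X\in\Z'$.
\end{lemma}

\Proof Since $\varpi B=B'$, we have $\gap_{\varpi^*X}(Y)=\gap_X(\varpi Y)$. So
$\varpi$ maps $\partial\theta(\varpi^*X)$ into $\partial\theta(X)$, and
$\rho_X(\varpi Y)\le\|\varpi\|\,\rho_{\varpi^*X}(Y)$. Now apply (\ref{growth}) to
the points $Y\in\iota B'$. \Qed

The lemma applies when $\iota$ pads a tensor with zeros, possibly along new
modes, and $\varpi$ deletes the added entries. We then say that the larger
format \emph{contains} the smaller one, allowing a permutation of the modes.

For matrices the exponent is known \cite{ZS17,CDZ17}, and the proof is short.

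\begin{prop}\label{matrix}
If $d=2$, in the symmetric or the nonsymmetric case, then $r(X)=2$ for all $X$.
\end{prop}

\Proof Let $X=\sum_i\lambda_iu_iv_i^T$, $\lambda_i>0$, be a singular value
decomposition, with $v_i=\pm u_i$ in the symmetric case. The set
$\aff\partial\theta(X)$ is defined by the equations $Yv_i=u_i$ and $Y^Tu_i=v_i$.
For $Y\in B$, both $\|Yv_i-u_i\|^2$ and $\|Y^Tu_i-v_i\|^2$ are at most
$2(1-u_i^TYv_i)\le2\gamma/\lambda_i$. \Qed

\subsection{Upper bounds for tensors with two slices}

We identify $Y\in\R^{2\times n\times l}$ with an $l\times2n$ matrix acting on the
vectors $a\otimes b=(a_1b,a_2b)$. Then $Y\in B$ means that
$\|Y(a\otimes b)\|\le\|a\|\|b\|$ for all $a\in\R^2$ and $b\in\R^n$. For a
skew-symmetric $n\times n$ matrix $K$, let
\[
R(K)=\begin{bmatrix}I&K\\-K&I\end{bmatrix},\qquad
Z(Y,K)=\begin{bmatrix}I_l&Y\\Y^T&R(K)\end{bmatrix}.
\]
The least eigenvalue of $R(K)$ is $1-\|K\|_2$, and
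\begin{equation}\label{pairing}
(a\otimes b)^TR(K)(a'\otimes b')=\ip a{a'}\ip b{b'}+\det(a,a')\,b^TKb'.
\end{equation}

\begin{lemma}\label{lift}
$Y\in B$ if and only if $Y^TY\preceq R(K)$, that is, $Z(Y,K)\succeq0$, for some
skew-symmetric $K$.
\end{lemma}

\Proof Sufficiency follows from (\ref{pairing}). For necessity we use
Calder\'on's theorem \cite{C73}: a nonnegative biquadratic form on
$\R^2\times\R^n$ is a sum of squares of bilinear forms. Applied to
$\|a\|^2\|b\|^2-\|Y(a\otimes b)\|^2$, it gives $S\succeq0$ such that the
quadratic form of $S+Y^TY-I$ vanishes at all $a\otimes b$. Such a symmetric
matrix has zero diagonal blocks and skew-symmetric off-diagonal blocks. \Qed

We next recall facial reduction and Sturm's error bound \cite{S00} in the form
that we need. Let ${\cal A}$ be an affine space of symmetric matrices. Call its
positive semidefinite members \emph{feasible}, and assume that there is one. A
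\emph{chain} consists of subspaces $\{0\}=N_0\subseteq\cdots\subseteq N_s$ and
matrices $\Omega_1,\dots,\Omega_s\succeq0$ such that
\[
N_j=N_{j-1}+\range\Omega_j,\qquad\ip{\Omega_j}Z=0\quad
\forall\,Z\in{\cal A}_{j-1},
\]
where ${\cal A}_j=\{Z\in{\cal A}:ZN_j=0\}$. By induction, every feasible matrix
annihilates $N_s$. The chain is \emph{complete} if some feasible matrix has
kernel exactly $N_s$.

\begin{lemma}\label{sturm}
An incomplete chain can be extended with $N_{s+1}\ne N_s$. For a complete
chain, and for $Z\succeq0$ in a bounded set with
$\varepsilon=\dist(Z,{\cal A})$, we have
$\dist(Z,{\cal A}_j)=O(\varepsilon^{1/2^j})$, and $Z$ is within
$O(\varepsilon^{1/2^s})$ of a feasible matrix.
\end{lemma}

\Proof The first claim follows by separating ${\cal A}_s$ from the positive
definite matrices on $N_s^\perp$. For the second, put
$\varepsilon_j=\dist(Z,{\cal A}_j)$. Then
$\|Z\Omega_j^{1/2}\|^2\le\|Z\|_2\ip{\Omega_j}Z=O(\varepsilon_{j-1})$, so
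$\varepsilon_j=O(\sqrt{\varepsilon_{j-1}})$. The projection of $Z$ onto
${\cal A}_s$ becomes feasible after a move of length $O(\varepsilon_s)$ toward a
feasible matrix with kernel $N_s$. \Qed

\begin{prop}\label{twoslice}
For every $X\in\R^{2\times n\times l}$ we have
$r(X)\le2^{\lfloor n/2\rfloor+1}$. For every $X\in\R^{2\times2\times2}$ we have
$r(X)=2$.
\end{prop}

\Proof Let $X\ne0$, and let $X=\sum_i\lambda_iv_iw_i^T$ be a nuclear
decomposition, with $w_i=a_i\otimes b_i$ and unit vectors $a_i,b_i,v_i$. Put
\[
{\cal A}=\{Z(Y,K):K^T=-K,\ \ip XY=\theta(X)\}.
\]
By Lemma \ref{lift}, the $Y$-blocks of the feasible matrices form
$\partial\theta(X)$. Also, each $Y\in B$ is a block of a matrix $Z(Y,K)\succeq0$
that is uniformly bounded and has distance $O(\gamma)$ from ${\cal A}$. So a
complete chain of length $s$ gives $r(X)\le2^s$.

Start the chain with $\Omega_1=\sum_i\lambda_i(v_i,-w_i)(v_i,-w_i)^T$. This is
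allowed because $\ip{\Omega_1}{Z(Y,K)}=2(\theta(X)-\ip XY)$. Fix a feasible
matrix $Z^\circ=Z(Y^\circ,K^\circ)$. We may assume that
$\range Y^\circ\subseteq\Span\{v_i\}$, since projecting the columns of $Y^\circ$
onto this span preserves feasibility.

The orthogonal map ${\bf J}(\xi,\xi')=(-\xi',\xi)$ on $\R^{2n}$ commutes with
every $R(K)$, and its invariant subspaces have even dimension. Suppose that the
chain built so far is incomplete and that $N_j=N_1+(\{0\}\times E_j)$, where
$E_j$ is ${\bf J}$-invariant. This holds for $j=1$ with $E_1=\{0\}$. Let
$\Omega=\sum_\nu\zeta_\nu\zeta_\nu^T$ extend the chain strictly. Each $\zeta_\nu$
lies in $\ker Z^\circ$, so its first block lies in $\range Y^\circ$. Hence
$\zeta_\nu\in N_1+(0,\xi_\nu)$ for some $\xi_\nu$. For
$Z=Z(Y,K)\in{\cal A}_j$ we get
\[
\zeta_\nu^TZ\zeta_\nu=\xi_\nu^TR(K)\xi_\nu=({\bf J}\xi_\nu)^TR(K){\bf J}\xi_\nu .
\]
We may therefore extend the chain instead by
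\[
\Omega_{j+1}=\sum_\nu\big[(0,\xi_\nu)(0,\xi_\nu)^T
+(0,{\bf J}\xi_\nu)(0,{\bf J}\xi_\nu)^T\big].
\]
This gives a ${\bf J}$-invariant subspace $E_{j+1}\supsetneq E_j$. All the $E_j$
lie in $\ker R(K^\circ)$, whose dimension is at most $n$. The chain thus becomes
complete at a length $s\le1+\lfloor n/2\rfloor$, which proves the first claim.

Now let $n=l=2$, so that $s\le2$. If $X$ has rank one, use a decomposition with
one term and take $Z^\circ=Z(v_1w_1^T,0)$. Then $\ker R(K^\circ)=\{0\}$ and
$s=1$. Otherwise one of the families $\{a_i\}$, $\{b_i\}$, $\{v_i\}$ spans
$\R^2$, and after permuting the modes it is $\{v_i\}$. Only $s=2$ needs an
argument. In this case $\ip{\Omega_2}{Z(Y,K)}$ is an affine function of the
single parameter of $K$. It is positive at $K=0$ and zero at $K^\circ$. For
$Z(Y,K)\succeq0$ it is $O(\sqrt\gamma)$ by Lemma \ref{sturm}, so
$K-K^\circ=O(\sqrt\gamma)$. The same lemma gives
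$Z(Y,K)(v_i,-w_i)=O(\sqrt\gamma)$, and hence
\[
Y^Tv_i=R(K)w_i+O(\sqrt\gamma)=R(K^\circ)w_i+O(\sqrt\gamma)
=(Y^\circ)^Tv_i+O(\sqrt\gamma).
\]
Since the $v_i$ span $\R^2$, we conclude that $Y-Y^\circ=O(\sqrt\gamma)$. \Qed

\subsection{Tensors with large exponents}

Take unit vectors $a_1,\dots,a_n\in\R^2$ and a basis $b_1,\dots,b_n$ of $\R^n$
consisting of unit vectors. Let $W$ be the $2n\times n$ matrix with columns
$w_i=a_i\otimes b_i$. For a skew-symmetric $K$ with $\|K\|_2\le1$, put
\[
M(K)=W^TR(K)W,\qquad Y(K)=M(K)^{-1/2}W^TR(K)\quad\text{if }M(K)\succ0 .
\]
By (\ref{pairing}), $M(K)$ has unit diagonal. Minimizing a quadratic function
gives
\begin{equation}\label{short}
\xi^TR(K)\xi-\|Y(K)\xi\|^2=\min_{\lambda\in\R^n}(\xi-W\lambda)^TR(K)(\xi-W\lambda)\ge0,
\end{equation}
so $Y(K)\in B$. The next lemma turns a uniquely solvable completion problem for
$K$ into a point where the nuclear norm is differentiable.

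\begin{lemma}\label{rigid}
Suppose that $\|\ol K\|_2\le1$, that $\ol M=M(\ol K)\succ0$, and that no other
skew-symmetric $K$ with $\|K\|_2\le1$ has $M(K)=\ol M$. Let
$X=\ol M^{1/2}W^T\in\R^{2\times n\times n}$. Then
\[
\partial\theta(X)=\{Y(\ol K)\},\qquad
\gap_X(Y(K))=\tfrac12\|M(K)^{1/2}-\ol M^{1/2}\|^2 .
\]
\end{lemma}

\Proof The columns $v_i$ of $\ol M^{1/2}$ are unit vectors, so
$\ip XY=\sum_i\ip{v_i}{Yw_i}\le n$ on $B$, with equality if and only if
$YW=\ol M^{1/2}$. We have $Y(K)W=M(K)^{1/2}$ and $\|M(K)^{1/2}\|^2=n$. This gives
$\theta(X)=n$ and the formula for the gap.

Let $Y\in\partial\theta(X)$, and choose $K$ with $S=R(K)-Y^TY\succeq0$ by Lemma
\ref{lift}. Then $w_i^TSw_i=0$ for all $i$. So $SW=0$, that is,
$R(K)W=Y^T\ol M^{1/2}$. Multiplying by $W^T$ gives $M(K)=\ol M$. Hence $K=\ol K$
and $Y=Y(\ol K)$. \Qed

Below we write $p\wedge q=pq^T-qp^T$.

\begin{prop}\label{small}
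Each of $\R^{2\times2\times3}$ and $\R^{2\times2\times2\times2}$ contains a tensor
of rank two whose exponent is at least $4$.
\end{prop}

\Proof Let $n=2$, $w_1=e_1\otimes e_1$,
$w_2=\frac1{\sqrt2}(e_1+e_2)\otimes e_2$ and $K_s=(1-s)\,e_1\wedge e_2$. The
off-diagonal entry of $M(K_s)$ is $(1-s)/\sqrt2$. So Lemma \ref{rigid} applies to
$\ol K=K_0$. It gives a tensor $X\in\R^{2\times2\times2}$ of rank two with
$\partial\theta(X)=\{\ol Y\}$, where $\ol Y=Y(K_0)$, and with
$\gap_X(Y(K_s))=O(s^2)$. The matrix $R(K_0)$ has rank two, so
$\R^4=\range W\oplus\ker R(K_0)$. By (\ref{short}),
\begin{equation}\label{isom}
\|\ol Y(a\otimes b)\|=1\qquad\text{for all unit vectors }a,b .
\end{equation}

The unit vector $w=e_2\otimes e_1$ is orthogonal to $\range W$, and
$R(K_s)\succeq sI$ for $0\le s\le1$. The minimum in (\ref{short}) is thus at
least $s\ip w\xi^2$. Consequently, in format $2\times2\times3$,
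\[
Y'_s=\begin{bmatrix}Y(K_s)\\\sqrt s\,w^T\end{bmatrix}\in B,\qquad
\gap_{X'}(Y'_s)=O(s^2)\quad\text{for }X'=\begin{bmatrix}X\\0\end{bmatrix}.
\]
The first two rows of any element of $\partial\theta(X')$ form $\ol Y$, and
(\ref{isom}) then forces the last row to vanish. So
$\partial\theta(X')=\{Y'_0\}$ and $\rho_{X'}(Y'_s)\ge\sqrt s$. Hence
$r(X')\ge4$.

In format $2\times2\times2\times2$, take $X''=X\otimes e_1$ and the multilinear
form
\[
Y''_s(a,b,v,u)=\ip{(u_1v,\,u_2v_1)}{Y'_s(a\otimes b)} .
\]
It lies in $B$ because $\|(u_1v,u_2v_1)\|\le\|u\|\|v\|$, and its gap is $O(s^2)$.
A product of two nonzero polynomials is nonzero, so there are unit vectors $a,b$
such that $v=\ol Y(a\otimes b)$ satisfies $v_1\ip w{a\otimes b}\ne0$. Every
$Y\in\partial\theta(X'')$ has first slice $\ol Y$. By (\ref{isom}),
$Y(a,b,v,e_1)=1$, and therefore $Y(a,b,v,e_2)=0$. On the other hand,
$Y''_s(a,b,v,e_2)=\sqrt s\,v_1\ip w{a\otimes b}$. Thus
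$\rho_{X''}(Y''_s)\ge\kappa\sqrt s$ and $r(X'')\ge4$. \Qed

The next construction uses repeated squaring, as in Sturm's example \cite{S00}.
There the linear constraints can be chosen freely. Here they must arise as
$M(K)=\ol M$.

\begin{prop}\label{large}
For every $m\ge1$ there is $X\in\R^{2\times3m\times3m}$ at which the nuclear norm
is differentiable and $r(X)\ge2^{m+1}$.
\end{prop}

\Proof Let $n=3m$. Let $e_j,f_j,z_j$ $(1\le j\le m)$ be an orthonormal basis of
$\R^n$, and set $e_{m+1}=f_{m+1}=0$. Put
\[
\ol K=\sum_{j=1}^me_j\wedge f_j,\qquad p_j=f_j+e_{j+1},\qquad q_j=f_{j+1}+z_j .
\]
The vectors $e_j,p_j,q_j$ form another basis. Divide it into the group
$\{e_1,\dots,e_m\}$, numbered $0$, and the groups $\{p_j,q_j\}$, numbered $j$. Let
$b_1,\dots,b_n$ be its dual basis, rescaled to unit length. If $b_i$ is dual to
a vector in group $j$, let $a_i=(\cos j\tau,\sin j\tau)$. We fix
$\tau\in(0,\pi/m)$ so small that $\ol M\succ0$. This is possible because, by
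(\ref{pairing}), $\ol M$ tends to the Gram matrix of the $b_i$ as $\tau\to0$.

By (\ref{pairing}) again, a skew-symmetric $\Delta$ satisfies
$W^TR(\ol K+\Delta)W=\ol M$ if and only if $b_i^T\Delta b_k=0$ whenever $i$ and $k$
belong to different groups. This means that
\begin{equation}\label{free}
\Delta=\Delta_0+\sum_{j=1}^ms_j\,p_j\wedge q_j,\qquad
\Delta_0\in\Span\{e_i\wedge e_k\},\quad s_j\in\R .
\end{equation}

\emph{Step 1: uniqueness.} Suppose that $\Delta$ has the form (\ref{free}) and
that $K=\ol K+\Delta$ has $\|K\|_2\le1$. With $s_0=0$, we have
\[
e_j^TKf_j=1+s_{j-1},\qquad z_j^TKf_j=-s_j .
\]
If $s_{j-1}=0$, then $\|K\|_2\le1$ forces $Kf_j=e_j$ and $Ke_j=-f_j$. Hence
$s_j=0$ and $\Delta e_j=0$. By induction all $s_j$ vanish, and then $\Delta_0=0$.
So Lemma \ref{rigid} applies. It gives $X$ with $\partial\theta(X)=\{\ol Y\}$,
where $\ol Y=Y(\ol K)$.

\emph{Step 2: approximate solutions.} Let $t_m=t$ and $t_{j-1}=32m\,t_j^2$. For
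small $t>0$ we have $t_0\le\cdots\le t_m\le1/2$ and $t_0=O(t^{2^m})$. The
matrices $\Delta_j=e_j\wedge e_{j+1}-p_j\wedge q_j$, $1\le j\le m$, have the form
(\ref{free}). Define
\begin{align*}
K_t&=\ol K-t_0\,e_1\wedge f_1+\sum_{j=1}^mt_j\Delta_j\\
&=\sum_{j=1}^m(1-t_{j-1})\,e_j\wedge f_j
+\sum_{j=1}^mt_j\big(e_j\wedge e_{j+1}-f_j\wedge f_{j+1}-p_j\wedge z_j\big).
\end{align*}
We claim that $\|K_t\|_2\le1$. Given $\xi,\zeta\in\R^n$, introduce the complex
numbers $\alpha_j=\ip\xi{e_j}+{\rm i}\ip\xi{f_j}$ and
$\beta_j=\ip\zeta{f_j}-{\rm i}\ip\zeta{e_j}$, and define $A_j,N\ge0$ by
\[
A_j^2=|\alpha_j|^2+|\beta_j|^2,\qquad
N^2=\sum_{j=1}^m\big(|\beta_j-\alpha_j|^2+\ip\xi{z_j}^2+\ip\zeta{z_j}^2\big).
\]
Direct calculation gives
\begin{align*}
\xi^T(e_j\wedge f_j)\zeta&={\rm Re}(\ol{\alpha_j}\beta_j),\\
\xi^T(e_j\wedge e_{j+1}-f_j\wedge f_{j+1})\zeta
&={\rm Im}\big(\alpha_{j+1}(\beta_j-\alpha_j)-\alpha_j(\beta_{j+1}-\alpha_{j+1})\big).
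\end{align*}
The last expression and $\xi^T(p_j\wedge z_j)\zeta$ both have absolute value at
most $(A_j+A_{j+1})N$. Also,
$A_j^2-2(1-t_{j-1}){\rm Re}(\ol{\alpha_j}\beta_j)
=(1-t_{j-1})|\beta_j-\alpha_j|^2+t_{j-1}A_j^2$.
Since the $t_j$ increase and $A_{m+1}=0$, we obtain
\begin{align*}
\|\xi\|^2+\|\zeta\|^2-2\xi^TK_t\zeta
&\ge\tfrac12N^2+\sum_jt_{j-1}A_j^2-8N\sum_jt_jA_j\\
&\ge\sum_jt_{j-1}A_j^2-32\Big(\sum_jt_jA_j\Big)^2\ge0 .
\end{align*}
The final step is the Cauchy--Schwarz inequality. This proves the claim.

\emph{Step 3: the exponent.} The $\Delta_j$ do not change $M$, so
$M(K_t)-\ol M=O(t_0)$. By Lemma \ref{rigid} and the definition of $Y(K)$,
\begin{equation}\label{curve}
\gap_X(Y(K_t))=O(t_0^2),\qquad
Y(K_t)-\ol Y=\ol M^{-1/2}W^T\big(R(K_t)-R(\ol K)\big)+O(t_0).
\end{equation}
The $i$th row of $W^T(R(K_t)-R(\ol K))$ has norm $\|(K_t-\ol K)b_i\|$. The $b_i$
form a basis, and $z_m^T(K_t-\ol K)f_m=t$. Hence $\|Y(K_t)-\ol Y\|\ge\kappa t$ for
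small $t$, while the gap is $O(t^{2^{m+1}})$. \Qed

\subsection{Symmetric tensors}

We identify $Y\in\Sym^d(\R^n)$ with the form $P(u)=\ip Y{u^{\otimes d}}$. The ball
$B$ then consists of the forms with $|P|\le1$ on the unit sphere. For a binary
form we write $P(\phi)=P(\cos\phi,\sin\phi)$. The last part of the next proof
follows the classical proof of strong uniqueness in Chebyshev approximation
\cite{NS63}.

\begin{prop}\label{binary}
For every $d\ge2$ and $X\in\Sym^d(\R^2)$ we have $r(X)=2$.
\end{prop}

\Proof Let $X\ne0$. A nuclear decomposition gives
$\gamma=\sum_{i=1}^k\lambda_i(1-\sigma_iP(\phi_i))$, with $\lambda_i>0$,
$\sigma_i=\pm1$ and angles $\phi_i$ distinct modulo $\pi$. For $P\in B$, the
functions $1-\sigma_iP$ are nonnegative, have uniformly bounded derivatives of
each order, and are $O(\gamma)$ at $\phi_i$. Taylor's formula gives
\begin{equation}\label{jets}
P(\phi_i)-\sigma_i=O(\gamma),\qquad P'(\phi_i)=O(\sqrt\gamma),\qquad
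\sigma_iP''(\phi_i)\le C\sqrt\gamma .
\end{equation}
For the last estimate, add the values of $1-\sigma_iP$ at $\phi_i\pm s$. This
gives $\sigma_iP''(\phi_i)s^2\le C(\gamma+s^4)$ for all $s$.

Fix $\ol P\in\partial\theta(X)$, and let $\omega=\prod_i\sin^2(\phi-\phi_i)$. Let
${\cal Q}$ be the space of binary forms of degree $d-2k$, with ${\cal Q}=\{0\}$ if
$2k>d$. The forms of degree $d$ with a double zero at each $\phi_i$ make up
$\omega{\cal Q}$. So (\ref{jets}) yields
\[
P=\ol P+\omega Q+O(\sqrt\gamma)\qquad\text{for some }Q\in{\cal Q}.
\]
We may assume that ${\cal Q}\ne\{0\}$. Let $E$ be the zero set of the continuous
nonnegative function $\psi=(1-\ol P^2)/\omega$.

Suppose first that some $Q_0\in{\cal Q}$ has $\ol PQ_0<0$ on $E$. For $Q_1$ near
$Q_0$ and small $\varepsilon>0$,
\[
1-(\ol P+\varepsilon\omega Q_1)^2
=\omega\,(\psi-2\varepsilon\ol PQ_1-\varepsilon^2\omega Q_1^2)\ge0 .
\]
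Hence $\aff\partial\theta(X)\supseteq\ol P+\omega{\cal Q}$, and
$\rho_X(P)=O(\sqrt\gamma)$.

Otherwise, separation gives points $\chi_j\in E$, distinct modulo $\pi$, and
weights $\mu_j>0$ such that $\sum_j\mu_j(\ol PQ_1)(\chi_j)=0$ for all
$Q_1\in{\cal Q}$. Since $|\ol P(\chi_j)|=1$, Lagrange interpolation shows that
there are more than $\dim{\cal Q}$ such points. We claim that
$(\ol PQ)(\chi_j)\le C\sqrt\gamma$. If $\omega(\chi_j)>0$, this follows from
$(\ol PP)(\chi_j)\le1$. If $\chi_j=\phi_i$, then $\ol P''(\phi_i)=0$ and
$\omega''(\phi_i)>0$, and it follows from the last estimate in (\ref{jets}). The
weighted sum of the numbers $(\ol PQ)(\chi_j)$ is zero, so each of them is
$O(\sqrt\gamma)$. Interpolation now gives $Q=O(\sqrt\gamma)$, and thus
$P-\ol P=O(\sqrt\gamma)$. \Qed

\begin{prop}\label{ternary}
For every $d\ge3$ there is $X\in\Sym^d(\R^3)$ with $r(X)\ge4$.
\end{prop}

\Proof Let $v_j=(\cos(j\pi/d),\sin(j\pi/d),0)$ and
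$X=\sum_{j=1}^{d-1}(-1)^jv_j^{\otimes d}$. Let $\ol P$ and $Q$ be the forms in
$(u_1,u_2)$, of degrees $d$ and $d-1$, with $\ol P(\phi)=\cos d\phi$ and
$Q(\phi)=\sin d\phi/\sin\phi$. Then $\ol P\in\partial\theta(X)$ and
$\theta(X)=d-1$.

If $P\in\partial\theta(X)$, then the restriction of $P-\ol P$ to $u_3=0$ has $d-1$
double zeros. As $2(d-1)>d$, this restriction vanishes. So $P(v_0)=1$, and $v_0$
maximizes $P$ on the sphere. Therefore the linear functional
$\ell(P)=(\partial P/\partial u_3)(v_0)$ vanishes on $\partial\theta(X)$.

Let $T_t=\ol P-\frac d2t^2u_1Q$ and $P_t=T_t+tu_3Q$. By the Cauchy--Schwarz
inequality, $\|P_t\|_\sigma^2$ is at most the maximum over $\phi$ of
\[
T_t^2+t^2Q^2=1-\sin^2d\phi+t^2Q\,(Q-d\,\ol P\cos\phi)+O(t^4).
\]
The function $Q-d\,\ol P\cos\phi$ vanishes where $\sin\phi=0$. So the term in
$t^2$ is at most $Ct^2|\sin d\phi|$, and $\|P_t\|_\sigma\le1+O(t^4)$. Also
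$P_t(v_j)=(-1)^j$ for $1\le j\le d-1$, and $\ell(P_t)=td$. Thus
$P_t/\|P_t\|_\sigma$ has gap $O(t^4)$ and distance at least $\kappa t$ from
$\aff\partial\theta(X)$. \Qed

\subsection{The proximal mapping}

The proximal mapping of $\theta$ is $I-\Pi_B$. A semismooth map $\Phi$ is
\emph{$\alpha$-order semismooth} at $Y$ if
$\Phi(Y+H)-\Phi(Y)-VH=O(\|H\|^{1+\alpha})$ for $V\in\partial\Phi(Y+H)$. Strong
semismoothness is the case $\alpha=1$. It holds everywhere for the matrix
nuclear norm (\cite[Proposition 3.3]{ZZW17}, \cite{DSST20}), but it can fail for
projections onto slices of the semidefinite cone \cite{CMS25}.

\begin{prop}\label{semi}
In every format of order $d\ge3$, symmetric or not, there is a point at which
$\Pi_B$ is not $\alpha$-order semismooth for any $\alpha>1/3$.
\end{prop}

\Proof Consider the symmetric tensors $\ol P=u_1^d+\frac d2u_1^{d-2}u_2^2$ and
$H=u_1^{d-1}u_2$, padded with zeros to the given format. With $s=\sin\phi$ and
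$a=(d-2)/2$, we have $|\ol P(\phi)|=(1-s^2)^a(1+as^2)$. The derivative of this
expression with respect to $s^2$ is $-a(a+1)s^2(1-s^2)^{a-1}$. Hence
$\kappa s^4\le1-|\ol P(\phi)|\le Cs^4$. Also $|H(\phi)|\le|s|$, and
$H(\phi)\ge s/2$ for small $\phi>0$. By Banach's theorem,
$\|\ol P+tH\|_\sigma-1=\Theta(t^{4/3})$ as $t\downarrow0$. By the equivalence of
norms,
\[
\|\psi(t)\|=\Theta(t^{4/3}),\qquad\text{where }
\psi(t)=\Pi_B(\ol P+tH)-\ol P-tH .
\]
If $\Pi_B$ is $\alpha$-order semismooth at $\ol P$, then Clarke's chain rule gives
$\psi(t)-t\psi'(t)=O(t^{1+\alpha})$ for almost all small $t$. That is,
$(\psi/t)'=O(t^{\alpha-1})$. Since $\psi(t)/t\to0$, integration gives
$\psi(t)=O(t^{1+\alpha})$. Thus $\alpha\le1/3$. \Qed

\section{On the augmented Lagrangian method for SDTOP}

We can now say for which tensors the conclusion of
\cite[Theorem 4.1]{ZZW17} is guaranteed.

\begin{theorem}\label{main}
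Let $\Z=\R^{n_1\times\cdots\times n_d}$ or $\Z=\Sym^d(\R^n)$, where the order and
all dimensions are at least two.
\begin{description}
\item[(i)] Suppose that $d=2$, or $\Z=\R^{2\times2\times2}$, or
$\Z=\Sym^d(\R^2)$. At every KKT point of {\rm(SDTOP)} satisfying A1 and B1 there
is $\varrho>0$ such that, for each $c\ge2c_0$ and all $y^0$ sufficiently near
$\ol y$,
\[
\|x^k-\ol x\|+\|y^{k+1}-\ol y\|\le\varrho\,\|y^k-\ol y\|/c\qquad\forall\,k\ge0 .
\]
\item[(ii)] For every other $\Z$ there is a strongly convex problem
$(\ref{test})$ that satisfies A1, B1 and strict complementarity, and there is
$\kappa>0$, with the following property. For every $c>0$, there are $Y^0\in B$
arbitrarily near $\ol Y$ for which
\[
\|Y^k-\ol Y\|\ge\kappa(ck)^{-1/2},\qquad\|x^k-\ol x\|\ge\kappa(ck)^{-2}
\qquad\text{for all large }k .
\]
\end{description}
\end{theorem}

\Proof In case (i), $r(X)=2$ for all $X$ by Propositions \ref{matrix},
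\ref{twoslice} and \ref{binary}, so Theorem \ref{upper} applies. Every other
nonsymmetric format contains $2\times2\times3$ or $2\times2\times2\times2$. Every
other symmetric format contains $\Sym^d(\R^3)$ with $d\ge3$. By Propositions
\ref{small} and \ref{ternary} and Lemma \ref{hered}, some $X\in\Z$ then has
$r(X)\ge4$. Theorem \ref{lower} gives (ii). \Qed

By \cite[Theorem 2.1]{ZZW17}, Assumptions B1 and B2 of that paper imply local
linear convergence for large $c$. So B2 fails for the problems in (ii), whatever
exponent is chosen in it. The next theorem measures the loss for tensors with
two slices.

\begin{theorem}\label{rates}
Let $\Z=\R^{2\times n\times l}$ with $l\ge n\ge2$.
\begin{description}
\item[(i)] At every KKT point of {\rm(SDTOP)} satisfying A1 and B1 there is
$\varrho>0$ such that, for each $c\ge2c_0$ and all $y^0$ sufficiently near
$\ol y$,
\[
\|y^k-\ol y\|\le\varrho\,(ck)^{-1/(2^{\lfloor n/2\rfloor+1}-2)}\qquad\forall\,k\ge1 .
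\]
\item[(ii)] If $n\ge3$, there is a strongly convex problem $(\ref{test})$ that
satisfies A1, B1 and strict complementarity, and there is $\kappa>0$, with the
following property. For every $c>0$, there are $Y^0\in B$ arbitrarily near
$\ol Y$ for which
\[
\|Y^k-\ol Y\|\ge\kappa\,(ck)^{-1/(2^{\lfloor n/3\rfloor+1}-2)}
\qquad\text{for all large }k .
\]
The same holds in every format containing $2\times n\times n$, and in
$\Sym^3(\R^{2n+2})$.
\end{description}
\end{theorem}

\Proof Part (i) follows from Proposition \ref{twoslice} and Theorem
\ref{upper}. Part (ii) follows from Proposition \ref{large} with
$m=\lfloor n/3\rfloor$, Lemma \ref{hered} and Theorem \ref{lower}. In the
symmetric case we apply Lemma \ref{hered} as follows. Let $\iota$ send
$Y\in\R^{2\times n\times n}$ to the cubic form $3^{3/2}Y(a,b,v)$ in the variables
$(a,b,v)\in\R^{2n+2}$. Its maximum on the unit sphere is $\|Y\|_\sigma$. Let
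$\varpi P$ be $3^{-3/2}$ times the average of
$\sigma_1\sigma_2\sigma_3P(\sigma_1a,\sigma_2b,\sigma_3v)$ over all signs. This
average is trilinear, and it is bounded by $\|P\|_\sigma$ on the sphere. So
$\varpi\iota=I$, and both maps preserve the unit balls. \Qed

Theorems \ref{main}(ii) and \ref{rates}(i) show that the worst rate in the
formats $2\times2\times l$ and $2\times3\times l$, $l\ge3$, is exactly of order
$k^{-1/2}$.

The subspace ${\cal L}$ in Theorem \ref{lower} may be small, but slow
convergence of the multipliers does not depend on this. For the
$2\times2\times3$ tensor $X'$ of Proposition \ref{small}, let ${\cal L}$ be the
hyperplane on which the entry in position $(2,1,3)$ is zero. Then
$\Pi_{\cal L}(Y'_s-Y'_0)=O(s)$, so the function (\ref{phi}) satisfies the
hypothesis of Lemma \ref{slow} with $r=4$. The rate $k^{-1/2}$ therefore occurs
in denoising a $2\times2\times3$ tensor with one entry held fixed. Similarly, by
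(\ref{curve}), $Y(K_t)-\ol Y$ is within $O(t_0)$ of a fixed subspace of dimension
$m$. If ${\cal L}$ is the orthogonal complement of that subspace, then Lemma
\ref{slow} applies with $r=2^{m+1}$. The lower bound of Theorem \ref{rates}(ii)
thus holds for a problem with only $m$ linear restrictions on $18m^2$ entries.

\section{Conclusions}

We have classified the spaces of real tensors, and of real symmetric tensors,
in which constraint nondegeneracy and Assumption B1 guarantee the ratio
$O(1/c)$ for the augmented Lagrangian method. Beyond matrices, they are
$\R^{2\times2\times2}$ and the spaces of binary forms. Strong semismoothness of
the proximal mapping does not extend beyond matrices at all. For
$2\times n\times n$ tensors, whose spectral ball still has a small semidefinite
description, the guaranteed rate is $k^{-\alpha}$ with $\alpha$ between constant
multiples of $2^{-n/2}$ and $2^{-n/3}$. These are worst-case statements for a
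fixed penalty parameter, and we make no claim about typical data. We have not
determined the exact value of $\alpha$ for $n\ge4$, nor the corresponding
classification for complex tensors.

\end{document}
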